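# One Round per Sample: Optimal Communication When Only the Global Objective Is Convex

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of Local SGD for convex and weakly convex problems typically use the convexity of every client's loss, even when the hypothesis is stated for the global objective. We determine what can be achieved under the global hypothesis alone. Suppose that $N$ clients have $L$-smooth losses whose gradients differ from the global gradient by at most $\zeta$. If the global objective is convex and has a minimizer of norm at most $B$, the best possible error after $R$ rounds, given enough local work, is
$$\Theta\big(\min\{\zeta B/\sqrt R,\ LB^2/R^2\}\big).$$
For large $L$, the optimal number of rounds is $\Theta(\zeta^2/(\mu\epsilon))$ for $\mu$-strongly convex objectives. It is $\Theta(\rho\Delta\zeta^2/\epsilon^4)$ for $\rho$-weakly convex objectives with initial gap $\Delta\le\zeta^2/\rho$. In each case, one round is worth one stochastic gradient of variance $\zeta^2$.

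The lower bounds hold for all randomized gradient methods when $N\ge2$. When $N\ge CR^5$, they hold for arbitrary protocols, in which clients know their losses completely, compute without limit and send subexponentially long messages. They follow from a general lifting theorem that turns a hard chain function for one machine into a hard distributed problem with almost the same global objective.

## 1 Introduction

Suppose that $N\ge 2$ clients cooperate to solve
$$\min_{x\in\mathbb R^d} f(x):=\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$
where only client $i$ has access to $f_i$. Local SGD (McMahan et al. 2017; Stich 2019) saves communication by taking many local steps between synchronizations. Shen, Cheng, Liu and Xu (2021) proposed a stagewise version, STL-SGD, with guarantees for strongly convex, Polyak–Łojasiewicz (PL) and weakly convex problems. Their aim was to reduce the number of rounds as far as possible.

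Their theorems place the convexity hypotheses on $f$ alone. This is natural for a stagewise method: a proximal term of size $\rho$ makes a $\rho$-weakly convex $f$ convex, while a client with more negative curvature stays non-convex.

Their proofs, however, apply convexity to each $f_i$, and the difference matters. Take $f_{1,2}(x)=(\mu\pm a)x^2/2$, so that $f$ is $\mu$-strongly convex. A round of two local gradient steps of size $\eta$ multiplies $x$ by $(1-\eta\mu)^2+\eta^2a^2$, which exceeds $1$ when $\mu<\eta a^2/2$.

This leaves a basic question. *If only the global objective is convex, how many rounds does the best algorithm need?* A convincing answer should allow clients to do anything with their own data, since local computation is the resource being traded for communication.

**Main Contributions.**

- We prove a lifting theorem (Theorem 4). It distributes any robust chain function among many clients so that no protocol advances more than one link per round. Lipschitz and smoothness constants grow by an absolute factor, and the global objective changes by a perturbation of order $1/N$.
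- For convex $f$, we determine the optimal dependence on $R$ up to constants (Theorem 1). Together with the homogeneous lower bound of Woodworth et al. (2021), this gives the full minimax rate for stochastic gradient methods up to a factor $\log^2N$.
- We obtain matching bounds for strongly convex, PL and weakly convex $f$ in the regimes stated in Theorems 2 and 3. A stagewise local method attains them.
- As a consequence, client convexity is worth a quadratic factor in rounds. Lipschitz convex clients need order $1/\epsilon$ rounds, whereas Lipschitz clients with a convex average need order $1/\epsilon^2$.

**Table 1.** Rounds to reach accuracy $\epsilon$ with enough local steps. Here $G$ is a Lipschitz constant of the clients. The last two rows are for large $L$. Our lower bounds cover gradient protocols for $N\ge2$ and arbitrary protocols for $N\ge CR^5$.

| Work | Hypothesis | Rounds | Lower bound covers |
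|---|---|---|---|
| Arjevani and Shamir 2015; Lan et al. 2020 | each $f_i$ convex | $\Theta(GB/\epsilon)$ | span methods |
| Woodworth et al. 2020 | each $f_i$ convex | $O(\sqrt L\,\zeta B^2/\epsilon^{3/2})$ | – |
| Yuan and Li 2022 | each $f_i$ weakly convex | $O(\epsilon^{-4})$ | – |
| **Theorem 1** | $f$ convex | $\Theta(\min\{\zeta^2B^2/\epsilon^2,\sqrt{LB^2/\epsilon}\})$ | arbitrary protocols |
| **Theorem 2** | $f$ strongly convex | $\Theta(\zeta^2/(\mu\epsilon))$ | arbitrary protocols |
| **Theorem 3** | $f$ weakly convex, $\rho\Delta\le\zeta^2$ | $\Theta(\rho\Delta\zeta^2/\epsilon^4)$ | arbitrary protocols |

## 2 Related Works

**Local SGD.** Spiridonoff et al. (2021) removed the logarithm from the IID round complexity of STL-SGD. For convex clients, the rates of Local SGD were studied by Woodworth et al. (2020), Glasgow et al. (2022) and Patel et al. (2024, 2026). Non-convex components have been considered in other models. They are harmless under Hessian similarity (Kovalev et al. 2022), but they increase the number of component gradients needed for finite sums (Zhou and Gu 2019).

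**Lower Bounds for Restricted Algorithms.** Arjevani and Shamir (2015) proved multi-round lower bounds under a span assumption and asked for assumption-free ones. Their question concerns convex clients, whereas our hard clients are non-convex. Patel et al. (2024) treat zero-respecting algorithms, with heterogeneity bounded at the optimum. Woodworth et al. (2021) settle the homogeneous stochastic oracle model up to logarithms. Oracle lower bounds do not in general survive when a client knows its whole loss.

**Chain Functions.** Our convex chain is that of Nemirovski (1994). We smooth it in the manner of Guzmán and Nemirovski (2015) and add a norm barrier as in Diakonikolas and Guzmán (2019). Robust chains and smooth progress indicators come from Carmon et al. (2020) and Arjevani et al. (2023). Li and Pan (2026) determine the single-machine oracle complexity of weakly convex optimization. We claim no new single-machine bound, but we construct a short weakly convex chain with the robustness that our lifting requires.

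**Communication Complexity.** Our reduction combines pointer chasing (Nisan and Wigderson 1993) with set intersection under product distributions (Babai et al. 1986). Assadi et al. (2019) used another such combination for streaming, and Braverman et al. (2016) used a related one-client-at-a-time argument for estimation. Babichenko et al. (2019) lifted query lower bounds for discrete local search to total communication. Here we must count rounds and also preserve convexity, smoothness and heterogeneity.

**Random Communication.** Our upper bounds combine known tools: accelerated SGD (Lan 2012), communication at random times (Hanzely and Richtárik 2020), a local loss used as a surrogate (Chayti and Karimireddy 2024), and proximal stages (Davis and Grimmer 2019; Shen et al. 2021).

## 3 Preliminaries

### Notations and Definitions

Norms are Euclidean, $f^*=\inf f$, and $c,C$ denote positive absolute constants. The initial point is $0$. For $u\in\mathbb R^J$, the vectors $u_{\le k}$ and $u_{<k}$ keep the indicated entries and replace the others by zero. Proofs are in the appendix.

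**Definition 1 (Protocols).** We consider two kinds of randomized $R$-round protocols. Guarantees must hold in every dimension.

- In a *gradient protocol*, each client makes $K$ adaptive calls per round to its own stochastic gradient oracle. All queries and answers are shared at the end of the round.
- In an *unrestricted protocol*, client $i$ knows $f_i$ completely. In each round, all clients simultaneously broadcast $m$ bits each. A message is any function of the sender's loss, the earlier rounds and shared randomness. We allow any $m=2^{o(d)}$, with the other parameters fixed.

The output is a function of the shared information.

**Definition 2.** A function $f$ is *$\rho$-weakly convex* if $f+\frac\rho2\|\cdot\|^2$ is convex. It is *$\mu$-PL* if $\|\nabla f\|^2\ge2\mu(f-f^*)$. For $\rho$-weakly convex $f$, let $\hat x=\arg\min_y\{f(y)+\rho\|y-x\|^2\}$. We call $x$ *$\epsilon$-stationary* if $2\rho\|x-\hat x\|=\|\nabla f(\hat x)\|\le\epsilon$.

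Every point with $\|\nabla f(x)\|\le\epsilon/2$ is $\epsilon$-stationary. Our lower bound therefore also applies to the gradient norm.

### Assumptions

**Assumption 1.** Each $f_i$ is $L$-smooth.

**Assumption 2.** Stochastic gradients are independent and unbiased, with variance at most $\sigma^2$.

**Assumption 3.** $\|\nabla f_i(x)-\nabla f(x)\|\le\zeta$ for all $i$ and $x$.

**Remark 1.** Assumption 3 is the heterogeneity condition of Woodworth et al. (2020). It is stronger than the bound at the optimum used for STL-SGD, so our lower bounds also apply under that weaker condition. All our lower bounds use $\sigma=0$.

### Review: Accelerated SGD

Let $X$ be closed and convex, $x_0=z_0\in X$ and $\theta_t=2/(t+1)$. Given an estimate $g_t$ of $\nabla f(y_t)$, iterate
$$y_t=(1-\theta_t)x_{t-1}+\theta_tz_{t-1},\quad z_t=\mathrm{Proj}_X(z_{t-1}-\eta t\,g_t),\quad x_t=(1-\theta_t)x_{t-1}+\theta_tz_t.\tag{2}$$
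Unless stated otherwise, $X=\mathbb R^d$. In the *synchronous method*, each step takes one round and $g_t$ averages $K$ samples from every client.

**Lemma 1** (after Lan 2012). Let $f$ be convex and $L$-smooth, $\eta\le1/(4L)$, $u\in X$ and $e_t=g_t-\nabla f(y_t)$. If $\mathbb E\|e_t\|^2\le\bar\sigma^2$ and $\mathbb E\langle e_t,u-z_{t-1}\rangle\le\beta$ for all $t$, then
$$\mathbb Ef(x_T)-f(u)\le\frac{\|x_0-u\|^2}{\eta T^2}+\eta T\bar\sigma^2+\beta .$$

## 4 Optimal Communication Complexity

### Convex Problems

Algorithm 1 never averages gradients taken at different points. Client 1 takes local steps, and a rare correction with a large weight makes each step unbiased for $f$.

> **Algorithm 1: Corrected-Local-SGD$(f,x_0,\eta,T,k)$**
>
> Client 1 runs (2) for $T$ steps and returns $x_T$. At step $t$:
> 1. Draw a stochastic gradient $\hat g$ of $f_1$ at $y_t$.
> 2. With probability $1-1/k$, set $g_t=\hat g$.
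> 3. Otherwise make a *correction*. Broadcast $y_t$, collect from each client $i$ the mean $\bar g_i$ of $k$ fresh stochastic gradients at $y_t$, and set $g_t=\hat g+k\big(\frac1N\sum_i\bar g_i-\bar g_1\big)$.

The bracket in step 3 has mean $\nabla f(y_t)-\nabla f_1(y_t)$ and second moment at most $\zeta^2+\sigma^2/k$. Hence, conditionally on the past,
$$\mathbb Ee_t=0,\qquad\mathbb E\|e_t\|^2\le2\sigma^2+k\zeta^2.\tag{3}$$

**Theorem 1.** Suppose Assumptions 1–3 hold, $f$ is convex with a minimizer of norm at most $B$, and $R\ge5$.

(a) Some gradient protocol has expected error $O(\mathcal E)$, where
$$\mathcal E=\frac{LB^2}{K^2R^2}+\min\Big\{\frac{\sigma B}{\sqrt{NKR}},\,LB^2\Big\}+\min\Big\{\frac{LB^2}{R^2},\ \frac{\sigma B}{\sqrt{KR}}+\frac{\zeta B}{\sqrt R}\Big\}.$$

(b) For every $N\ge2$ and every $K$, each gradient protocol has expected error at least
$$c\min\{\zeta B/\sqrt R,\ LB^2/R^2\}$$
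on some instance. If $N\ge CR^5$, the same holds for each unrestricted protocol.

**Remark 2.** Theorem 1 has two consequences.

- **Minimax Rate.** For identical clients, Woodworth et al. (2021, Theorem 1) show that every gradient protocol has worst-case expected error
$$\Omega\Big(\frac{LB^2}{K^2R^2}+\min\Big\{\frac{\sigma B}{\sqrt{NKR}},LB^2\Big\}+\min\Big\{\frac{LB^2}{R^2\log^2N},\frac{\sigma B}{\sqrt{KR}}\Big\}\Big).$$
Together with (b), this shows that $\mathcal E$ is the minimax rate up to $O(\log^2N)$.
- **Value of Client Convexity.** Our hard clients are $O(\zeta)$-Lipschitz on the ball of radius $B$. Convex clients with this Lipschitz constant allow error $O(\zeta B/R)$, without any smoothness (Lan et al. 2020).

### Strongly Convex and Non-Convex Problems

For these classes we use proximal stages, as STL-SGD does. Adding the same quadratic to every client leaves $\zeta$ and $\sigma$ unchanged.

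> **Algorithm 2: Stagewise$(f,\rho,\nu_1,\dots,\nu_S)$**
>
> Set $w_1=0$. For $s=1,\dots,S$, let $F_s=f+\rho\|\cdot-w_s\|^2$. Obtain $w_{s+1}$ by $T_s$ steps on $F_s$ from $w_s$, with $\eta_s=4/(\rho T_s^2)$.
> - **Option 1:** Use Algorithm 1 with $T_s=\lceil\max\{7\sqrt{L/\rho},\,16(\sigma^2+\zeta^2)/\nu_s^2\}\rceil$ and $k_s=\lfloor T_s\nu_s^2/(8\zeta^2)\rfloor$.
> - **Option 2:** Use the synchronous method with $T_s=\lceil7\sqrt{L/\rho}\rceil$ and $K\ge4\sigma^2/(NT_s\nu_s^2)$.

In the next two theorems, a protocol must succeed with probability $2/3$ and may choose $K$ freely. Each lower bound $\Omega(R_*)$ holds for gradient protocols when $N\ge2$, and for unrestricted protocols when $N\ge CR_*^5$.

**Theorem 2.** Suppose Assumptions 1–3 hold, $f$ is $\mu$-strongly convex, and $f(0)-f^*\le\Delta$ with $\Delta\ge16\epsilon$. Assume $R_*:=\min\{\zeta^2/(\mu\epsilon),\sqrt{L/\mu}\}\ge C$. To find $x$ with $f(x)-f^*\le\epsilon$, $\Omega(R_*)$ rounds are necessary and
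$$O\big(\min\{\zeta^2/(\mu\epsilon),\ \sqrt{L/\mu}\,\log(\Delta/\epsilon)\}\big)$$
rounds suffice. The same holds for the larger class of $\mu$-PL, $\mu$-weakly convex objectives.

The larger class contains the PL class of Shen et al., who assume $\rho\le\mu/16$.

**Theorem 3.** Suppose Assumptions 1–3 hold, $f$ is $\rho$-weakly convex, and $f(0)-f^*\le\Delta$. Assume $C\le\rho\Delta/\epsilon^2\le\min\{\zeta^2/\epsilon^2,\sqrt{L/\rho}\}$. Then the number of rounds needed to find an $\epsilon$-stationary point is $\Theta(R_*)$, where
$$R_*=\min\Big\{\frac{\rho\Delta\zeta^2}{\epsilon^4},\ \frac{\sqrt{L\rho}\,\Delta}{\epsilon^2}\Big\}.$$

**Remark 3.**

- **Rounds and Samples.** The quantities $\zeta^2B^2/\epsilon^2$, $\zeta^2/(\mu\epsilon)$ and $\rho\Delta\zeta^2/\epsilon^4$ are the usual sample counts of SGD, with $\zeta$ in place of $\sigma$.
- **Finite Messages.** With exact gradients and fixed parameters, our iterates are bounded and depend Lipschitz-continuously on the transmitted vectors, with constants independent of $d$. Rounding to $O(d\log d)$ bits therefore turns our algorithms into unrestricted protocols with the same order of rounds.

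### Lifting Chains to Arbitrary Protocols

**Definition 3 (Chain).** A *$(J,G,\Lambda,\gamma,r)$-chain* is a function $H:\mathbb R^J\times\mathbb R^d\to\mathbb R$, given for each $d$, with the following properties.

- **(H1)** $H$ is $G$-Lipschitz and $\Lambda$-smooth, and $|\partial H/\partial u_j|\le\gamma\Lambda$ for all $j$.
- **(H2)** $H(u,x)=H(u_{\le k},x)$ whenever $|u_j|\le\gamma$ for all $j\ge k$.
- **(H3)** $H(u,x)=H(0,x)$ whenever $\|x\|\ge r$ and $\|u\|\le\|x\|$.

For a matrix $V$ with orthonormal columns $v_1,\dots,v_J$, write $H_V(x)=H(V^\top x,x)$. Given $R$, call $x$ *blind* if $\|x\|\ge r$, or if $|\langle v_j,x\rangle|\le\gamma$ for all $j>R$.

**Theorem 4 (Lifting).** Let $H$ be a chain, $N\ge2$ and $R<J$. For every $R$-round protocol there exist $d$, $V$ and $CG$-Lipschitz, $C\Lambda$-smooth functions $f_1,\dots,f_N$ on which the output is blind with probability at least $0.9$. Their average is $f=H_V+E$, where:

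(a) For a gradient protocol, $E=0$.

(b) For an unrestricted protocol, $E$ is $C\omega G$-Lipschitz and $C\omega\Lambda$-smooth, with $\omega=r^2/(\gamma^2N)$. It vanishes near $0$ and for $\|x\|>r$.

**Remark 4.** To prove (b), we hide the true chain among many decoy chains, drawn independently for each client. A client cannot tell which of its chains is real, and comparing lists with other clients takes too many bits. A point of norm at most $r$ correlates with only $O(r^2/\gamma^2)$ decoy vectors. Thus, at each point, almost all clients behave as if they had no decoys, and the non-convexity that decoys create almost disappears in the average.

## 5 Conclusion

When convexity is assumed only for the global objective, heterogeneity acts as noise that is sampled once per round. The better of a corrected local method and synchronous acceleration is optimal. With many clients, unlimited local computation and long messages cannot improve on it.

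Three gaps remain. The lower bounds for unrestricted protocols require $N\ge CR^5$, and we do not know whether they hold for two clients. Theorem 2 leaves a logarithmic gap when $\sqrt{L/\mu}$ is the smaller term. Theorem 3 covers only the stated range of $\Delta$.

## Appendix A: Proofs of the Upper Bounds

### Proof of Lemma 1

Let $a_t=\eta t$ and $A_t=\eta t(t+1)/2$. Then $\theta_t=a_t/A_t$ and $La_t^2/A_t\le1/2$. Smoothness and convexity give
$$A_tf(x_t)\le A_{t-1}f(x_{t-1})+a_tf(u)+a_t\langle\nabla f(y_t),z_t-u\rangle+\tfrac14\|z_t-z_{t-1}\|^2.$$
The projection and Young's inequality give
$$a_t\langle g_t,z_t-u\rangle\le\tfrac12\big(\|z_{t-1}-u\|^2-\|z_t-u\|^2-\|z_t-z_{t-1}\|^2\big),$$
$$a_t\langle e_t,u-z_t\rangle\le a_t\langle e_t,u-z_{t-1}\rangle+a_t^2\|e_t\|^2+\tfrac14\|z_t-z_{t-1}\|^2.$$
Combine these inequalities, sum over $t$, take expectations and use $\sum_ta_t^2\le\eta TA_T$. ∎

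### Proof of Theorem 1(a)

Let $q=\lfloor R/5\rfloor$. Run Algorithm 1 on the ball $X$ of radius $B$ with $k=K$ and $T=qK$, and stop making corrections after the first $2q$.

End a round after every $K$-th local step and at each correction. Each correction needs one further round for sampling. The total is at most $5q\le R$ rounds.

By Chebyshev's inequality, the budget of corrections is exhausted with probability at most $1/q$. After that event the conditional bias is at most $\zeta$. So Lemma 1 applies with $\bar\sigma^2=2\sigma^2+K\zeta^2$ and $\beta=2\zeta B/q$. With $\eta=\min\{1/(4L),B/(\bar\sigma T^{3/2})\}$, the expected error is
$$O\Big(\frac{LB^2}{K^2R^2}+\frac{\sigma B}{\sqrt{KR}}+\frac{\zeta B}{\sqrt R}\Big).$$

For the synchronous method, take $T=R$, $\bar\sigma^2=\sigma^2/(NK)$ and $\beta=0$. The error is $O(LB^2/R^2+\sigma B/\sqrt{NKR})$. Returning $0$ gives error at most $LB^2/2$. The best of these three bounds is $O(\mathcal E)$. ∎

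### Proof of the Upper Bounds in Theorems 2 and 3

For Theorem 2, set $\rho=\mu$. In both theorems $L\ge\rho$, so $F_s$ is $\rho$-strongly convex and $3L$-smooth. Both options satisfy $\eta_s\le1/(12L)$ and $4\bar\sigma^2/T_s\le\nu_s^2$, using (3) for Option 1.

Let $D_s=\|w_s-\hat w_s\|$. Lemma 1, the inequality $f\le F_s$ and strong convexity give
$$\mathbb E[f(w_{s+1})\mid w_s]\le F_s^*+\tfrac\rho4D_s^2+\frac{\nu_s^2}\rho,\qquad f(w_s)\ge F_s^*+\tfrac\rho2D_s^2.\tag{4}$$
A stage makes $T_s/k_s\le16\zeta^2/\nu_s^2$ corrections in expectation under Option 1. It takes $O(\sqrt{L/\rho})$ rounds under Option 2.

*Theorem 2.* The PL inequality at $\hat w_s$ gives $F_s^*-f^*\le3\mu D_s^2$. Therefore (4) implies
$$\mathbb Ef(w_{s+1})-f^*\le\tfrac{13}{14}\big(\mathbb Ef(w_s)-f^*\big)+\nu_s^2/\mu.$$
Set $\Delta_s=(27/28)^{s-1}\Delta$ and $\nu_s^2=\mu\Delta_s/28$. By induction, $\mathbb Ef(w_s)-f^*\le\Delta_s$. Stop when $\Delta_s\le\epsilon/10$. There are $O(\log(\Delta/\epsilon))$ stages, and the expected numbers of corrections sum to $O(\zeta^2/(\mu\epsilon))$.

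*Theorem 3.* Set $\nu_s^2=\epsilon^2/320$ and $S=\lceil320\rho\Delta/\epsilon^2\rceil$. Summing (4) gives
$$\frac1S\sum_s\mathbb E(2\rho D_s)^2\le\frac{16\rho\Delta}S+16\nu_1^2\le\frac{\epsilon^2}{10}.$$
Return a uniformly random $w_s$.

Under Option 1, abort if the number of corrections exceeds ten times its expectation. For large enough $K$, each correction costs two rounds. By Markov's inequality, the protocol succeeds with probability at least $0.8$. ∎

## Appendix B: Proof of the Lifting Theorem

Divide the clients into types $a\in\{0,1\}$, with fractions $q_0,q_1\ge1/3$. Type $a$ *owns* the levels $j\equiv a\pmod 2$.

### Some Basic Lemmas

We first split the chain so that a type can discover only the levels that it owns.

**Lemma 2.** There are $CG$-Lipschitz, $C\Lambda$-smooth functions $H^0,H^1$ such that:

(i) $q_0H^0+q_1H^1=H$.

(ii) If type $a$ does not own $k$ and $|u_j|\le\gamma/2$ for all $j\ge k$, then $H^a(u,x)=H^a(u_{<k},x)$.

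(iii) If $\|x\|\ge r$ and $\|u\|\le\|x\|$, then $H^a(u,x)=H(0,x)$.

*Proof.* Set $\Gamma_0=1$ and, for $j\ge1$,
$$\Gamma_j(u)=1-\Big(1-\frac4{\gamma^2}\sum_{i\ge j}\big(|u_i|-\gamma/2\big)_+^2\Big)_+^2 .$$
The function $\Gamma_j$ takes values in $[0,1]$, is $8/\gamma$-Lipschitz and is $48/\gamma^2$-smooth. It equals $0$ if $|u_i|\le\gamma/2$ for all $i\ge j$. It equals $1$ if $|u_i|\ge\gamma$ for some $i\ge j$.

Define $(Zu)_j=\Gamma_j(u)u_j$. Define $Z^a$ in the same way, except that $(Z^au)_j=\Gamma_{j-1}(u)u_j$ when type $a$ owns $j$. Put
$$H^a(u,x)=H(Zu,x)+\frac{H(Z^au,x)-H(Zu,x)}{q_a}.$$

Given $u$, let $k\in\{1,\dots,J+1\}$ be least such that $|u_j|\le\gamma$ for all $j\ge k$. Then $\Gamma_j(u)=1$ for $j<k$. If $k=J+1$, all three maps fix $u$. Otherwise, (H2) gives $H(Z^au,x)=H(u,x)$ for the type that owns $k$, and the other two compositions both equal
$$H\big(u_{<k}+\Gamma_k(u)u_k\mathbf e_k,\ x\big).\tag{5}$$
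This proves (i).

Where $|u_k|\le\gamma$, the function $\Gamma_k(u)u_k$ has gradient of norm at most $9$ and Hessian of norm at most $64/\gamma$ almost everywhere. By (H1), the function (5) then has gradient $O(G)$ and Hessian $O(\Lambda)$. The index $k$ is locally constant outside a null set, and the three compositions have locally Lipschitz gradients. So the bounds hold globally.

Under the hypothesis of (ii), all entries $j\ge k$ of $Zu$ and $Z^au$ vanish, and $\Gamma_j(u)=\Gamma_j(u_{<k})$ for every $j$. This proves (ii). Finally, (iii) follows from (H3), because the three maps do not increase norms. ∎

We use the following extension theorem (Wells 1973; see Azagra et al. 2018). Values $\phi(x)$ and vectors $g(x)$ on a subset of $\mathbb R^d$ are the values and gradients of a $\Lambda'$-smooth function on $\mathbb R^d$ if all pairs $x,y$ in the subset satisfy
$$\phi(y)\le\phi(x)+\tfrac12\langle g(x)+g(y),y-x\rangle+\tfrac{\Lambda'}4\|x-y\|^2-\tfrac1{4\Lambda'}\|g(x)-g(y)\|^2.\tag{6}$$

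**Lemma 3.** Let $\phi$ be defined on a nonempty open set $\Omega$. Suppose that for any two points of $\Omega$, some $G$-Lipschitz, $\Lambda$-smooth function on $\mathbb R^d$ agrees with $\phi$ near both. Then $\phi$ has an $11G$-Lipschitz, $10\Lambda$-smooth extension to $\mathbb R^d$.

*Proof.* Let $\bar\phi(x)=\inf_{y\in\Omega}\{\phi(y)+G\|x-y\|\}$, which is a $G$-Lipschitz extension of $\phi$. Let $Y$ be a maximal $G/\Lambda$-separated set among the points at distance at least $G/\Lambda$ from $\Omega$. Prescribe the values $\bar\phi$ on $\Omega\cup Y$, with $g=\nabla\phi$ on $\Omega$ and $g=0$ on $Y$. All pairs satisfy
$$|\bar\phi(y)-\bar\phi(x)-\langle g(x),y-x\rangle|\le2\Lambda\|x-y\|^2,\qquad\|g(x)-g(y)\|\le\Lambda\|x-y\|.$$
For pairs in $\Omega$ this follows from the hypothesis. For other distinct pairs it follows from $G\le\Lambda\|x-y\|$.

Thus (6) holds with $\Lambda'=10\Lambda$. Every point lies within $G/\Lambda$ of $\Omega\cup Y$, so the resulting extension has gradient of norm at most $11G$. ∎

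From now on, $d=Jd'$ and $\mathbb R^d$ is split into $J$ blocks. A *level-$j$ label* is a random vector supported on block $j$, with independent entries $\pm1/\sqrt{d'}$. Let $v_j$ be independent level-$j$ labels; they are orthonormal. For a label $\xi$ and a fixed $x$, Hoeffding's inequality gives
$$\Pr(|\langle\xi,x\rangle|\ge t)\le2\exp\big(-d't^2/(2\|x\|^2)\big).\tag{7}$$
We bound probabilities for each fixed value of the protocol's randomness and then average.

### Proof of Theorem 4(a)

Give each client of type $a$ the function $H^a(V^\top x,x)$. By Lemma 2(i), their average is $H_V$.

Consider a modified execution. In round $k$, owners of level $k$ receive gradients of $H^a((V^\top x)_{\le k},x)$, and the other clients receive gradients of $H^a((V^\top x)_{<k},x)$. In this execution, every query is independent of the labels omitted from its answer. The output is independent of $v_{R+1},\dots,v_J$.

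Apply (7) and a union bound with $d'$ large. With probability at least $0.99$, all queries and outputs of norm at most $r$ have inner products smaller than $\gamma/2$ in absolute value with those labels. On this event, Lemma 2(ii)–(iii) shows that the modified and true executions coincide, and the output is blind. Averaging gives a fixed $V$. ∎

### Proof of Theorem 4(b)

**Step 1: The inputs.** Let $M=10^4J^5N^3m$. Each client receives a rooted tree of depth $J$. A node at depth $j-1$ has one child if the client owns level $j$, and $M$ children otherwise. Every node at depth $j\ge1$ carries an independent level-$j$ label.

Independently for each client, choose a uniformly random root-to-leaf path and replace its labels by $v_1,\dots,v_J$. We call this path *planted* and call the other labels *decoys*. The client sees its labelled tree but is not told the planted path.

**Step 2: The losses.** Fix a client of type $a$. For each root-to-leaf path $p$, with label matrix $V_p$, define
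$$\Phi_p(x)=H^a(V_p^\top x,x),$$
$$\Omega_p=\{x:\|x\|>r\}\cup\{x:|\langle\xi,x\rangle|<\gamma/2\text{ for the label $\xi$ of every node off }p\}.$$

Suppose that paths $p$ and $p'$ first differ at level $k$. The client does not own $k$. Let $\Psi(x)=H^a((V_p^\top x)_{<k},x)$. Lemma 2 gives $\Phi_{p'}=\Psi$ on $\Omega_p$ and $\Phi_p=\Psi$ on $\Omega_{p'}$. Consequently, the function
$$\Phi_p+\Phi_{p'}-\Psi$$
equals $\Phi_p$ on $\Omega_p$ and $\Phi_{p'}$ on $\Omega_{p'}$. It is $O(G)$-Lipschitz and $O(\Lambda)$-smooth.

The restrictions $\Phi_p|_{\Omega_p}$ therefore define one function on the open set $\bigcup_p\Omega_p$, and Lemma 3 applies to it. Fix one extension for each possible labelled tree and call it $f_i$. It is $CG$-Lipschitz and $C\Lambda$-smooth, and it depends only on the tree of client $i$.

**Step 3: The average.** There are at most $NJM^J$ decoys, and $\log M=o(d)$. By (7), for large $d'$ and with probability at least $0.99$, all decoys have pairwise inner products at most $\delta=\gamma^2/(8r^2)$ in absolute value. Assume this event.

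Suppose that $\|x\|\le r$ and that $\ell$ decoys satisfy $|\langle\xi,x\rangle|\ge\gamma/2$. Summing them with suitable signs gives
$$\ell\gamma/2\le r\sqrt{\ell+\ell^2\delta},\qquad\text{so}\qquad\ell\le8r^2/\gamma^2.$$

For client $i$ of type $a$, put $E_i(x)=f_i(x)-H^a(V^\top x,x)$. This function vanishes on $\Omega_p$ for the client's planted path $p$. Hence every point has a neighbourhood on which all but $8r^2/\gamma^2$ of the $E_i$ vanish. All of them vanish near $0$ and for $\|x\|>r$. By Lemma 2(i), $f-H_V=\frac1N\sum_iE_i$, which has the properties claimed for $E$.

**Step 4: One level per round.** Let $\Pi_k$ be the transcript of the first $k$ rounds, with empty rounds after round $R$. It has at most $NRm$ bits.

For $0\le k\le J+1$, let $Q_k$ be the following law of $V$ and the trees. Clients whose type has the parity of $k$ are planted only to depth $k$, and the others only to depth $k-1$. Depths are clipped to $[0,J]$. The true law is $Q_{J+1}$. Under every $Q_k$, the trees are independent given $V$.

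Let $\tau_k$ be the total variation distance between the laws of $(V,\Pi_k)$ under $Q_k$ and $Q_{k+1}$. Clearly $\tau_0=0$. We claim that
$$\tau_k\le\tau_{k-1}+N\sqrt{NRm/M}\qquad(1\le k\le J).\tag{8}$$

Let $\mathcal I$ be the set of clients that do not own $k$. Let $\Pi'$ consist of $\Pi_{k-1}$ and the round-$k$ messages from $\mathcal I$. Each event $\{\Pi'=\pi\}$ is a product $\prod_iA_i(\pi)$ of sets of trees, and the same is true for $\Pi_{k-1}$. Conditioning on $V$ and either transcript therefore keeps the trees independent. This has two consequences.

- Given $V$, clients outside $\mathcal I$ have the same law under $Q_k$ and $Q_{k+1}$. Their round-$k$ messages add no distance. So $\tau_k$ is also the distance between the laws of $(V,\Pi')$ under $Q_k$ and $Q_{k+1}$.
- Given $V$, clients in $\mathcal I$ have the same law under $Q_{k-1}$ and $Q_k$. So the laws of $(V,\Pi')$ under $Q_{k-1}$ and $Q_k$ are at distance $\tau_{k-1}$.

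For $i\in\mathcal I$, define
$$\lambda_i(V,\pi)=\frac{Q_{k+1}(\text{tree}_i\in A_i(\pi)\mid V)}{Q_k(\text{tree}_i\in A_i(\pi)\mid V)},$$
with value $1$ when the denominator is zero. The two observations give
$$\tau_k=\mathbb E_{Q_k}\Big(1-\prod_{i\in\mathcal I}\lambda_i\Big)_+\le\tau_{k-1}+\mathbb E_{Q_{k-1}}\Big(1-\prod_{i\in\mathcal I}\lambda_i\Big)_+\le\tau_{k-1}+\sum_{i\in\mathcal I}\mathbb E_{Q_{k-1}}(1-\lambda_i)_+.$$

Fix $i\in\mathcal I$ and let $W=(v_k,v_{k+1})$, or $W=v_J$ if $k=J$. Let $Q'$ be obtained from $Q_{k-1}$ by planting $W$ in the tree of client $i$ alone. The $i$-th summand is the distance between the laws of $(V,\Pi')$ under $Q_{k-1}$ and $Q'$. The vectors $v_j$ with $j>k+1$ are independent of everything else under both laws and can be ignored.

Under $Q'$, the labels $W$ occur in only one tree, where they replace labels with the same distribution. Thus $(v_1,\dots,v_{k-1},\Pi')$ has the same law under $Q'$ and $Q_{k-1}$. Under $Q_{k-1}$, it is independent of $W$. Pinsker's inequality therefore bounds the summand by the square root of the mutual information $I_{Q'}(W;v_1,\dots,v_{k-1},\Pi')$.

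Let $U$ consist of $v_1,\dots,v_{k-1}$ and the position of client $i$'s planted node at depth $k-1$. The $M$ branches below this node begin with label pairs $W_1,\dots,W_M$ (single labels if $k=J$). They are i.i.d. and independent of $U$. Moreover, $W=W_\ell$ for a uniform index $\ell$ that is independent of $U$ and of all trees. Hence
$$I(W;v_1,\dots,v_{k-1},\Pi')\le I(W_\ell;\Pi'\mid U,\ell)=\frac1M\sum_{j=1}^MI(W_j;\Pi'\mid U)\le\frac{NRm}M.$$
The last inequality uses the independence of the $W_j$ and the length of $\Pi'$. This proves (8).

**Step 5: Conclusion.** By (8), the laws of $(V,\Pi_R)$ under $Q_R$ and $Q_{J+1}$ are at distance at most
$$\sum_{k=R}^J\tau_k\le J^2N\sqrt{NRm/M}\le0.01.$$
Under $Q_R$, the output is independent of $v_{R+1},\dots,v_J$. By (7), it is blind with probability at least $0.99$ for large $d'$.

Under the true law, the output is therefore blind and the event of Step 3 holds with joint probability at least $0.97$. Averaging gives a fixed instance with the required properties. ∎

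## Appendix C: Proofs of the Lower Bounds

A protocol can simulate any public rescaling of the losses and the addition of any public function. We may therefore apply these operations to the instances given by Theorem 4.

### A Smoothing Lemma

**Lemma 4.** Let $\tilde H$ be $G$-Lipschitz and $\varrho$-weakly convex, with $\varrho\le G/(2\gamma)$. Suppose that it satisfies (H2) with $2\gamma$ in place of $\gamma$. Suppose also that $\tilde H(u,x)=\tilde H(0,x)$ whenever $\|x\|\ge r-\gamma$ and $\|u\|\le\|x\|+2\gamma$. Then
$$H(z)=\min_{z'}\Big\{\tilde H(z')+\frac G{2\gamma}\|z'-z\|^2\Big\},\qquad z=(u,x),$$
is a $2\varrho$-weakly convex $(J,G,G/\gamma,\gamma,r)$-chain. Moreover, $\tilde H-\gamma G/2\le H\le\tilde H$, and $\nabla H(z)\in\partial\tilde H(z')$ for some $z'$ within distance $\gamma$ of $z$.

*Proof.* Everything except (H2) and (H3) is a standard property of Moreau envelopes. In particular, the minimum can be restricted to displacements of norm at most $\gamma$.

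In the situation of (H2), applying the same such displacement to $(u,x)$ and to $(u_{\le k},x)$ gives equal values of $\tilde H$. In the situation of (H3), the same holds for $(u,x)$ and $(0,x)$. The corresponding minima are therefore equal. ∎

### Proof of Theorem 1(b) and the Lower Bound in Theorem 2

Let $J>R$ and $\gamma=1/(24J^{3/2})$. Define
$$\tilde H(u,x)=\max\Big\{\max_j(-u_j-4\gamma j),\ 2\|x\|-3\Big\}.$$
If $|u_j|\le2\gamma$ for all $j\ge k$, piece $k$ dominates every later piece. If $\|x\|\ge3$ and $\|u\|\le\|x\|+2\gamma$, the norm term dominates. Lemma 4 thus gives a convex $(J,2,2/\gamma,\gamma,4)$-chain.

Apply Theorem 4, and add $\|x\|^2/(4\sqrt J)$ to every client. We have $\omega\Lambda=O(J^{9/2}/N)$. So $E$ is $1/(4\sqrt J)$-smooth when $N\ge CJ^5$, and it is zero for gradient protocols. In either case the average $f$ is $1/(4\sqrt J)$-strongly convex. Since $E$ vanishes near $0$,
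$$H_V(x)\le f(x)\le H_V(x)+\frac{3\|x\|^2}{8\sqrt J}.$$

These inequalities give the following estimates.

- Evaluating at $\sum_jv_j/\sqrt J$ gives $f^*\le-5/(8\sqrt J)$.
- Every blind point has $f\ge-6\gamma J=-1/(4\sqrt J)$, by piece $J$ or by the norm term. Its error is at least $3/(8\sqrt J)$.
- Since $f(x)\ge2\|x\|-3-\gamma$, the minimizer has norm at most $2$.
- Since $\min_ju_j\le\|u\|/\sqrt J$, we have $f^*\ge-3/\sqrt J$. Also $f(0)\le0$.

Now replace each loss by $Ab\,f_i(x/b)$. The heterogeneity is $O(A)$ and the smoothness is $O(AJ^{3/2}/b)$. The average is $A/(4b\sqrt J)$-strongly convex, with a minimizer of norm at most $2b$. With probability at least $0.9$, the error is at least $3Ab/(8\sqrt J)$.

For Theorem 1(b), take $J=R+1$, $b=B/2$ and $A=c\min\{\zeta,LB/J^{3/2}\}$.

For Theorem 2, choose $A$ and $b$ so that $A/(4b\sqrt J)=\mu$ and $3Ab/(8\sqrt J)=2\epsilon$. The heterogeneity is then $O(\sqrt{\mu\epsilon J})$, the smoothness is $O(\mu J^2)$, and the initial gap is at most $16\epsilon$. Hence $J=\lfloor cR_*\rfloor$ is admissible, and every protocol with fewer than $J$ rounds fails. ∎

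### Proof of the Lower Bound in Theorem 3

Fix a nonincreasing function $\varphi$ with Lipschitz derivative such that
$$\varphi'=-1\text{ on }(-\infty,-1],\qquad\varphi=1\text{ on }[-\tfrac18,\tfrac18],\qquad\varphi(t)=2(1-t)_+^2\text{ for }t\ge\tfrac12.$$
For integers $n\ge C$ and $2n\le J\le n^2$, define
$$p_j(u)=-nu_j+\sum_{i\ge j}\varphi(u_i),\qquad h(u)=\max_jp_j(u).$$
The function $h$ is $O(1)$-weakly convex and $G_0$-Lipschitz for some $G_0\in[n,Cn]$, and $h(0)=J$. For $j<l$,
$$p_j-p_l=-n(u_j-u_l)+\sum_{j\le i<l}\varphi(u_i).\tag{9}$$

**Lemma 5.** Suppose that one of the last $n$ entries of $u$ is at most $1/2$. Then every $g\in\partial h(u)$ satisfies $\|g\|\ge\sqrt n/8$. Moreover, $g\le0$ entrywise, and $g_i=0$ whenever $u_i>1$.

*Proof.* There is a probability vector $\alpha$, supported on the indices that attain the maximum, such that
$$-g_i=n\alpha_i+|\varphi'(u_i)|\sum_{j\le i}\alpha_j.$$
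Call those indices *active*. The formula shows that $g\le0$.

Suppose that $u_i>1$. By (9), any earlier index with entry at most $1$ has a larger piece than $i$. If there is no such index, the first later index with entry at most $1$ does. Thus $i$ is inactive, and $g_i=0$.

For the norm bound, we may assume $\|g\|^2<n/4$. Let $j_0$ be least with $\sum_{j\le j_0}\alpha_j\ge1/2$. Then $\sum_{j\ge j_0}\alpha_j\ge1/2$ and
$$\sum_{i\ge j_0}\varphi'(u_i)^2\le4\|g\|^2<n.$$
Consequently, fewer than $n$ indices $i\ge j_0$ have $u_i\le-1$. Since $\varphi'^2=8\varphi$ on $[1/2,\infty)$, we also have $\sum_{i\ge j_0,\,u_i>1/2}\varphi(u_i)<n/8$.

Let $j\in[j_0,J-n]$ be active. If $u_j>3/4$, the first $l>j$ with $u_l\le1/2$ would give $p_j-p_l<-n/4+n/8<0$. So $u_j\le3/4$ and $\varphi(u_j)\ge1/8$.

By (9), the entries at successive active indices in this range decrease by at least $1/(8n)$. At most $14n$ of them therefore lie in $(-1,3/4]$. Counting also the entries at most $-1$ and the last $n$ indices, there are at most $16n$ active indices $j\ge j_0$. Cauchy–Schwarz gives
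$$\|g\|^2\ge n^2\sum_{j\ge j_0}\alpha_j^2\ge\frac{n^2}{4\cdot16n}=\frac n{64}.\qquad∎$$

**The chain.** Set $\gamma=1/(16n)$, $r=10\sqrt J$ and
$$\tilde H(u,x)=\max\big\{0,\ h(u),\ 2G_0(\|x\|-3\sqrt J)\big\}.$$
If $|u_j|\le2\gamma$ for all $j\ge k$, then $\varphi=1$ on these entries, and (9) shows that $p_k$ dominates every later piece. If $\|x\|\ge9\sqrt J$ and $\|u\|\le\|x\|+2\gamma$, then $h(u)\le G_0(\sqrt J+\|x\|+1)$, so the norm term is strictly largest.

Lemma 4 therefore gives an $O(1)$-weakly convex chain with $G=O(n)$ and $\Lambda=O(n^2)$. It satisfies $H_V\ge0$ and $H_V(0)\le J$.

**Gradients near blind points.** Let $R\le J-n$, let $x$ be blind, and suppose $\|y-x\|\le\sqrt n/100$. We claim that
$$\|\nabla H_V(y)\|\ge\sqrt n/16.\tag{10}$$
By Lemma 4, $\nabla H_V(y)=Vg_u+g_x$, where $(g_u,g_x)\in\partial\tilde H(u',x')$ and $(u',x')$ is within $\gamma$ of $(V^\top y,y)$. In particular, $\|u'-V^\top x'\|\le2\gamma$.

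If $\|x\|\ge r$, only the norm term is active at $(u',x')$, and the gradient has norm $2G_0$.

Otherwise, the last $n$ entries of $V^\top x$ are at most $1/16$ in absolute value, and $\|u'-V^\top x\|\le\sqrt n/100+\gamma\le\sqrt n/23$. So at least $n/2$ of the last $n$ entries of $u'$ lie in $[-1/8,1/8]$. The first of them gives $h(u')\ge-n/8+n/2>0$. The zero piece is thus inactive, and
$$\nabla H_V(y)=\beta Vg+(1-\beta)\,2G_0\frac{x'}{\|x'\|}$$
for some $\beta\in[0,1]$ and $g\in\partial h(u')$. The second term is present only if $\|x'\|\ge3\sqrt J$.

By Lemma 5, $\|Vg\|\ge\sqrt n/8$ and
$$\langle Vg,x'\rangle\ge-(1+2\gamma)\|g\|_1\ge-\tfrac98\sqrt J\,\|g\|.$$
When both terms are present, the cosine of the angle between them is therefore at least $-1/2$. Their sum then has norm at least half the sum of their norms. This proves (10).

**Lifting and scaling.** Apply Theorem 4. Here $\omega=O(Jn^2/N)$. Thus $N\ge CJ^5$ ensures that $E$ is $1$-smooth, $\|\nabla E\|\le\sqrt n/80$ and $|E|\le1$. For gradient protocols, $E=0$.

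The average $f$ is $O(1)$-weakly convex and has initial gap at most $2J$. Its gradient has norm at least $\sqrt n/20$ within distance $\sqrt n/100$ of every blind point.

Replace each loss by $Ab^2f_i(x/b)$, where $A=c\rho$ and $b=50\epsilon/(A\sqrt n)$. For small $c$, the average is $\rho$-weakly convex. Its gradient has norm greater than $\epsilon$ within distance $\epsilon/(2\rho)$ of every rescaled blind point. No such point is $\epsilon$-stationary.

The smoothness is $O(\rho n^2)$, the heterogeneity is $O(\epsilon\sqrt n)$, and the initial gap is $O(\epsilon^2J/(\rho n))$. All assumptions therefore hold with
$$n=\big\lfloor c'\min\{\zeta^2/\epsilon^2,\sqrt{L/\rho}\}\big\rfloor,\qquad J=n\big\lfloor c'\rho\Delta/\epsilon^2\big\rfloor$$
for a small absolute constant $c'$. The hypothesis of Theorem 3 gives $n\ge C$ and $2n\le J\le n^2$. Every protocol with at most $J/2=\Omega(R_*)$ rounds therefore fails with probability at least $0.9$. ∎
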